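\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathbb F}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathsf M}
\newcommand{\En}{\mathcal E}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Load}{\operatorname{load}}

\title{Subset-Sum Hashing Has Optimal Maximum Load\\ with High Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary linear hashing takes the XOR of the random words selected by the bits of
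a key. For $n$ keys and $n=2^\ell$ bins its expected maximum load is at most
$(1+o(1))L$, where $L=\log n/\log\log n$. However, on some key sets every bound
$O(L)$ fails with probability $n^{-o(1)}$.

We show that integer addition removes this defect. For $u$-bit keys, add the
selected words and a random offset modulo $2^w$, where $w\ge2\ell+\log(u+1)$,
and keep the top $\ell$ bits. For every set $S$ of $n$ keys and every fixed
$R\ge1$, the maximum load of this subset-sum hash function satisfies
\[
 \Pr[\M(S,h)\ge RL]\le n^{-\psi(R)+o(1)},
\]
where $\psi$ interpolates $\log_2R$ linearly between powers of two. The exponent
is attained whenever $u\ge5\ell$, and it equals the fully independent exponent
exactly when $R\le2$. For large $n$, the expected maximum load exceeds that of
fully independent hashing by less than one key.

With polynomially small failure probability, we also obtain the optimal order of
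the maximum load for any number of keys, loads $(1\pm\delta)m/n$ for
$m\ge C\delta^{-2}n\log n$ keys when $\delta\ge1/\operatorname{polylog}n$, and
load $O(\log\log n)$ for $n$ keys with two choices. The first of these three
bounds also holds for random linear maps on $0/1$ keys in odd characteristic, and
for binary linear hashing on key sets of additive energy at most
$m^{3-\Omega(1)}$. The main tool is a bound on the number of affine subspaces
of small dimension that contain many points of an arbitrary subset of the cube.
\end{abstract}

\newpage
\tableofcontents

\section{Introduction}

The slowest search in a hash table with chaining is determined by the fullest
bin. One would like a simple hash function for which this bin is small on every
key set, except with probability polynomially small in the size of the table.

Let $S\subseteq\{0,1\}^u$ be a set of \emph{keys}, and let $h$ map the keys to
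$n$ \emph{bins}. The \emph{bucket} at $y$ is $h^{-1}(y)\cap S$. Write
\[
 \Load_h(y):=|h^{-1}(y)\cap S|,\qquad
 \M(S,h):=\max_y\Load_h(y),\qquad
 L:=\frac{\log n}{\log\log n},
\]
where $\log$ has base $2$. Let $M_n$ be the maximum load when $n$ keys are
hashed fully independently. Classically, $\E[M_n]=(1+o(1))L$ and
$\Pr[M_n\ge RL]=n^{1-R+o(1)}$ for fixed $R\ge1$.

Our subject is the following family. Let $n=2^\ell$, fix a word length
\[
 w\ge2\ell+\log(u+1),
\]
and choose independent uniform $w$-bit integers $a_0,\dots,a_u$. The
\emph{subset-sum hash function} is
\begin{equation}\label{eq:def}
 h(x):=\left\lfloor
 \frac{(a_0+a_1x_1+\dots+a_ux_u)\bmod2^w}{2^{w-\ell}}
 \right\rfloor .
\end{equation}
The condition on $w$ is part of the definition throughout. Hashing by random
subset sums appears in Impagliazzo and Naor~\cite{IN96}, and \eqref{eq:def} is
Dietzfelbinger's multiply-shift scheme for vectors~\cite{Die96} with one-bit
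entries. For $u=O(\log n)$ it needs $O(\log^2n)$ random bits and
$O(\log n)$ word additions.

\subsection{The max-load of a linear map}

With XOR in place of addition, \eqref{eq:def} is a uniformly random affine map
$\F_2^u\to\F_2^\ell$. For $n$ keys, Alon, Dietzfelbinger, Miltersen, Petrank and
Tardos~\cite{ADMPT99} bounded its expected maximum load by
$O(\log n\log\log n)$. Jaber, Kumar and Zuckerman~\cite{JKZ25} reached the
optimal order $O(L)$, with tail $O(R^{-2})$ at load $RL$. Bshouty~\cite{Bsh26}
matched the first two terms of $\E[M_n]$, and improved the tail to
$(\log n)^{-2+2/R+o(1)}$ for fixed $R>1$.

No analysis can make this tail polynomially small. The subspace construction in
\cite[Appendix~B]{Bsh26} has a bucket with at least $2^a-1$ keys with probability
$\Omega(2^{-a^2})$. So for every fixed $R$, binary linear hashing has a key set
with
\begin{equation}\label{eq:xor}
 \Pr[\M(S,h)\ge RL]\ge2^{-(1+o(1))(\log\log n)^2}.
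\end{equation}

The other classical linear family, $((ax+b)\bmod p)\bmod n$, does worse. Bakshi,
Conway, Koml\'os, Kuszmaul and Westover~\cite{BCKKW26}, who also report
independent work of Zamir, construct key sets on which its maximum load is
$\exp(\Omega(L))$.

For \eqref{eq:def}, counting independent tuples as in~\cite{Bsh26} gives maximum
load $2^{O(\sqrt{\log n})}$. We know of no better earlier bound, even in
expectation. The potential method of~\cite{JKZ25} treats buckets as cosets of a
subgroup, which the buckets of \eqref{eq:def} are not.

\subsection{Our result and comparison with fully independent hashing}

For $R\ge1$ define
\[
 \psi(R):=\min_{j\in\mathbb Z_{\ge0}}\left(j-1+\frac R{2^j}\right).
\]
The minimum is attained at $j=\lfloor\log R\rfloor$. Thus $\psi(2^j)=j$, and
$\psi$ is linear between consecutive powers of two.

\begin{theorem}[Maximum load of subset-sum hashing]\label{thm:main}
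Let $h$ be the subset-sum hash function and let $S\subseteq\{0,1\}^u$ have size
$n$. The following hold as $n\to\infty$, uniformly in $u$, $w$ and $S$.
\begin{enumerate}[label=(\alph*)]
\item For every fixed $R\ge1$,
\[
 \Pr[\M(S,h)\ge RL]\le n^{-\psi(R)+o(1)}.
\]
If $u\ge5\ell$, this probability is $n^{-\psi(R)+o(1)}$ for some $S$.
\item For every fixed $\varepsilon>0$ and all integers $1\le t\le(2-\varepsilon)L$,
\[
 \Pr[\M(S,h)\ge t]\le(1+o(1))\frac n{t!}.
\]
\item For all large $n$, $\ \E[\M(S,h)]\le\E[M_n]+3/4$.
\end{enumerate}
\end{theorem}

Part (b) is the textbook union bound for fully independent hashing. It remains
valid up to nearly twice the typical maximum load, although \eqref{eq:def} is not
$4$-wise independent. Beyond that point, each doubling of the threshold gains
another factor $n$. For example, load $4L$ has probability at most $n^{-2+o(1)}$,
in contrast with \eqref{eq:xor}.

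\subsection{The case of $m$ keys and $n$ bins}

Let $|S|=m\ge1$ and $\lambda:=m/n$. The fully independent maximum load has order
\[
 \Lambda(m,n):=\lambda+\frac{\log n}{\log(2+(\log n)/\lambda)};
\]
see~\cite{RS98}. The \emph{additive energy} $\En(S)$ over a field $\F$ is the
number of quadruples in $S^4$ with $x+y=x'+y'$ in $\F^u$.

\begin{theorem}[Any number of keys]\label{thm:general}
There is an absolute constant $C$ with the following property. Let $n\ge2$, let
$S\subseteq\{0,1\}^u$ have size $m$, and assume one of the following.
\begin{enumerate}[label=(\roman*)]
\item $h$ is the subset-sum hash function, and $\eta=2/5$.
\item $h:\F_q^u\to\F_q^\ell$ is a uniformly random linear map, $q$ is odd,
$n=q^\ell$, and $\eta=2/5$.
\item $h:\F_2^u\to\F_2^\ell$ is a uniformly random linear map, $n=2^\ell$, and
$\En(S)\le m^{3-\eta}$ over $\F_2$, where $0<\eta\le1$.
\end{enumerate}
Then, for every $R\ge C$,
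\[
 \Pr[\M(S,h)\ge R\,\Lambda(m,n)]\le n^{1-(\eta/400)\log(R/C)}.
\]
\end{theorem}

Case (ii) includes $\sum_ia_ix_i\bmod n$ for an odd prime $n$. Among prime fields,
then, $\F_2$ is the only one over which linear hashing of binary keys lacks a
high-probability guarantee. Case (iii) shows that over $\F_2$ the guarantee can
fail only on key sets of energy $m^{3-o(1)}$. Saks, Srinivasan and
Valieva~\cite{SSV26} obtain strong fixed-bucket bounds under a different
hypothesis, namely that the keys are random with enough conditional entropy.

\subsection{Dense two-sided bounds}

When $\lambda$ is large, one wants every load to be close to $\lambda$. For linear
maps over finite fields this was studied by Dhar and Dvir~\cite{DD22}, by Jaber,
Kumar and Zuckerman~\cite{JKZ25}, and by Lund~\cite{Lun26}. Over $\F_2$ the
worst-case failure probability is $\Omega(1/\lambda)$, because the restriction of
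$h$ to a subspace of size $m\ge n$ fails to be surjective with that probability.
Subset-sum hashing has no such limitation.

\begin{theorem}[Two-sided balance]\label{thm:dense}
For all $A,\gamma>0$ there are $C$ and $n_0$ with the following property. Let
$n\ge n_0$, let $(\log n)^{-A}\le\delta\le1$, and let $S\subseteq\{0,1\}^u$ have
size $m\ge C\delta^{-2}n\log n$. Then the subset-sum hash function satisfies
\[
 \Pr\bigl[\,|\Load_h(y)-\lambda|\le\delta\lambda\text{ for every }y\,\bigr]
 \ge1-n^{-\gamma}.
\]
\end{theorem}

Up to the constant $C$, fully independent hashing needs the same number of keys.

\subsection{Two choices and tabulation}

\begin{theorem}[Two choices]\label{thm:two}
For every $\gamma>0$ there are $C$ and $n_0$ with the following property. Let
$n\ge n_0$, let $h_0,h_1$ be independent subset-sum hash functions, and fix a
sequence of $n$ distinct keys. With probability at least $1-n^{-\gamma}$, placing
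each key $x$ in turn in a less loaded one of the bins $h_0(x),h_1(x)$ gives maximum
load at most $C\log\log n$, under any tie-breaking. With the same probability,
some assignment of each key to one of its two bins has maximum load at most $C$.
\end{theorem}

High-probability load bounds for simple tabulation, which XORs one table entry
for each of the $c$ characters of a key, are due to P\u atra\c scu and
Thorup~\cite{PT12}. The two-choice bound is due to Dahlgaard, Knudsen, Rotenberg
and Thorup~\cite{DKRT16}. Their constants depend on $c$, and \eqref{eq:xor} shows
that some dependence is necessary. If the entries are added instead, the scheme is
\eqref{eq:def} applied to keys whose characters are written as unit vectors. Our
upper bounds therefore hold for additive tabulation with constants independent of
$c$ and of the alphabet.

Shorter seeds are known to suffice for optimal maximum load with high
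probability~\cite{CRSW13,MRRR14}. Those constructions combine functions of
gradually increasing independence, whereas \eqref{eq:def} uses one linear form.

\subsection{The method}

Bshouty~\cite{Bsh26} bounds the load of one bucket by counting its independent
tuples, and observes that the result is too weak for a union bound over the bins.
The loss comes from the possibility that a bucket of rank $r$ has exponentially
many keys. We show that, outside characteristic two, few subspaces spanned by $S$
contain many keys. The union bound then succeeds.

A subspace spanned by $r$ keys and containing more than $4^sr$ keys has a chain of
subspaces along which more than $s$ three-term linear relations appear. Each
relation saves a power of $|S|$ in the count, by the theorem of Kane and
Tao~\cite{KT17} on the energy of subsets of the cube. The exact exponent needs the
higher energy bounds of~\cite{DGIM23,Kov23} as well. The closest geometric
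predecessor that we know is Odlyzko's theorem~\cite{Odl88} that the span of
sufficiently few random sign vectors usually contains no sign vectors other than
these and their negatives. Here the whole cube is replaced by an arbitrary subset,
and the rank is at most logarithmic in its size.

\subsection{Organization}

Section~\ref{sec:flats} counts subspaces with many keys.
Section~\ref{sec:bucket} turns the counts into bounds for one bucket.
Section~\ref{sec:max} proves Theorems~\ref{thm:main} and~\ref{thm:general}.
Appendices~\ref{app:dense} and~\ref{app:two} prove Theorems~\ref{thm:dense}
and~\ref{thm:two}.

\section{Counting flats with many keys}\label{sec:flats}

This section is deterministic. Fix a field $\F$, and identify each key $x$ with
$(1,x)\in\F^{u+1}$, where the new coordinate has index $0$. Span, rank and
independence refer to these vectors. The \emph{closure} of $I\subseteq S$ is
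$\cl(I):=S\cap\Span(I)$. A \emph{flat} is a set equal to its closure. A subspace of
dimension $r\ge1$ contains at most $2^{r-1}$ keys: if it contains a key, it projects
injectively onto some $r$ coordinates that include coordinate $0$.

We use the following published inequalities. The case $d=2$ is due to Kane and
Tao~\cite{KT17}. Part (a) in general is \cite[Corollary~2]{Kov23}, and part (b) is
due to de Dios Pont, Greenfeld, Ivanisvili and Madrid~\cite{DGIM23}.

\begin{lemma}[Energies in the cube]\label{lem:energy}
Let $A\subseteq\{0,1\}^u\subseteq\mathbb Z^u$ and let $d\ge2$ be an integer.
\begin{enumerate}[label=(\alph*)]
\item The equation $x_1+\dots+x_d=y_1+\dots+y_d$ has at most
$|A|^{\log\binom{2d}d}\le|A|^{2d-(\log d)/2}$ solutions in $A^{2d}$.
\item The system $x_1-y_1=\dots=x_d-y_d$ has at most $|A|^{\log(2^d+2)}$ solutions
in $A^{2d}$.
\end{enumerate}
\end{lemma}

Our standing assumption is that, for a real $m>1$ and some $0<\eta\le1$,
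\begin{equation}\label{eq:hyp}
 |S|\le m,\qquad\En(S)\le m^{3-\eta}.
\end{equation}
If $\F$ does not have characteristic two, then $x+y=x'+y'$ holds for keys over $\F$
exactly when it holds over $\mathbb Z$. Since $\log6<13/5$, the energy condition is
then automatic with $\eta=2/5$. Put
\[
 K:=\frac\eta{100}\log m,\qquad\Delta:=m^{-\eta/3}.
\]
Note that $\Delta\le1/2$ whenever $K\ge1$.

\subsection{A bound over any field}

A pair of flats $G\subset F$ is a \emph{fork} if $\rank F=\rank G+2$ and $F$
contains three keys that are pairwise independent modulo $\Span(G)$. A \emph{chain}
for $F$ is an increasing sequence of flats from $\emptyset$ to $F$ in which each
step either raises the rank by one or is a fork. We first show that large flats
have chains with many forks.

\begin{lemma}[Descent]\label{lem:descent}
Every nonempty flat $F$ contains a flat $G$ such that either
\begin{enumerate}[label=(\roman*)]
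\item $\rank F=\rank G+1$ and $|F|=|G|+1$, or
\item $G\subset F$ is a fork and $|F|\le4|G|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=\rank F$. If $|F|=1$, take $G=\emptyset$. Otherwise some coordinate $i$ is
not constant on $F$. Its two level sets in $F$ are cut out by the linear forms
$v\mapsto v_i$ and $v\mapsto v_0-v_i$, so they are proper subflats. Extend the
larger one to a flat $H\subset F$ of rank $r-1$. Then $|H|\ge|F|/2$. If
$|F\setminus H|=1$, then (i) holds with $G=H$.

Otherwise choose distinct $x,y\in F\setminus H$. After exchanging them if needed,
there is a coordinate $j$ with $x_j=0$ and $y_j=1$. Write $y=cx+v$ with $c\ne0$ and
$v\in\Span(H)$. Then
\[
 v_j=1\ne0,\qquad v_0-v_j=-c\ne0.
\]
So $v$ lies in the span of neither level set of coordinate $j$ in $H$. Let $G_0$ be
the larger of these level sets. Take a basis of $G_0$ together with $v$, and extend
it by keys of $H$ to a basis of $\Span(H)$. Delete $v$, and let $G$ be the closure
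of the remaining keys. Then $\rank G=r-2$ and $|G|\ge|G_0|\ge|F|/4$.

Choose $z\in H\setminus G$. Modulo $\Span(G)$, the vectors $x,v$ are independent,
$y=cx+v$, and $z$ is a nonzero multiple of $v$. Hence $x,y,z$ are pairwise
independent modulo $\Span(G)$.
\end{proof}

For each flat $F$, fix one chain obtained by repeated use of
Lemma~\ref{lem:descent}, and let $s(F)$ be its number of forks. Induction along the
chain gives
\begin{equation}\label{eq:size}
 |F|\le4^{s(F)}\rank F.
\end{equation}

Next we show that forks are rare. Even when the field is infinite, keys can satisfy
only few linear equations modulo a given flat.

\begin{lemma}[Few equations]\label{lem:equations}
Let $G$ be a flat of rank $g$, and let $b\ge2$. There is a list of at most
$2^{gb+(b-1)(g+b)}$ equations
\[
 c_1x_1+\dots+c_bx_b=v,\qquad c_1,\dots,c_b\ne0,\quad v\in\Span(G),
\]
such that every $b$-tuple of keys that is minimally dependent modulo $\Span(G)$
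satisfies one of them.
\end{lemma}

\begin{proof}
Fix a basis of $G$ consisting of keys, and $g$ coordinates on which it is
nonsingular. Given a tuple, form the $0/1$ matrix whose rows are this basis and
$x_1,\dots,x_b$. It has $g+b$ rows and rank $g+b-1$. Its column space is spanned by
the $g$ fixed columns and $b-1$ others. Each fixed column has $b$ unknown bits, and
each of the others has $g+b$. This bounds the number of possible column spaces.
The column space determines the unique relation among the rows, up to a scalar.
By minimality, all $c_i$ in that relation are nonzero.
\end{proof}

\begin{lemma}[Chains with many forks]\label{lem:chains}
The number of flats of rank $r$ that have a chain with exactly $s$ forks is at most
\[
 \frac{m^r}{r!}\left(2^{7r}m^{-\eta/2}\right)^s.
\]
\end{lemma}

\begin{proof}
Consider an equation $c_1x+c_2y+c_3z=v$ with nonzero coefficients. Let $\rho(a)$
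count the pairs of keys with $c_1x+c_2y=a$, and let $D(a)$ count those with
$x-y=a$. By Cauchy--Schwarz,
\[
 \sum_a\rho(a)^2=\sum_aD(a/c_1)D(-a/c_2)\le\sum_aD(a)^2=\En(S).
\]
A second application bounds the number of solutions by
\[
 \sum_{z\in S}\rho(v-c_3z)\le(m\En(S))^{1/2}\le m^{2-\eta/2}.
\]
A fork above $G$ is determined by its three keys, which are minimally dependent
modulo $\Span(G)$. By Lemma~\ref{lem:equations}, a flat of rank $g\le r-2$
therefore has at most $2^{5g+6}m^{2-\eta/2}\le2^{5r-4}m^{2-\eta/2}$ forks above it.

The forks divide a chain into $s+1$ runs of rank-one steps, with lengths
$r_0,\dots,r_s\ge0$ summing to $r-2s$. The last flat of a run is determined by its
first flat and a set of $r_i$ keys. Summing over the lengths, the runs contribute a
factor of at most
\[
 \sum_{r_0+\dots+r_s=r-2s}\ \prod_{i=0}^s\frac{m^{r_i}}{r_i!}
 =\frac{((s+1)m)^{r-2s}}{(r-2s)!}
 \le\frac{m^{r-2s}}{r!}\,(2^rr^2)^s.
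\]
Multiply by the choices for the $s$ forks, and use $r^2\le2^{r+4}$.
\end{proof}

\begin{proposition}[Independent sets with large closure]\label{prop:rich}
Let $N(r,s)$ be the number of independent $r$-sets $I\subseteq S$ with
$s(\cl(I))=s$. For $1\le r\le K$ and $s\ge0$,
\[
 N(r,s)\le\frac{m^r}{r!}\left(4^{-K}\Delta\right)^s.
\]
\end{proposition}

\begin{proof}
The case $s=0$ is trivial. For $s\ge1$, \eqref{eq:size} shows that each relevant
flat has at most $\binom{4^sr}r\le(e4^s)^r\le2^{4rs}$ bases. Apply
Lemma~\ref{lem:chains}, and note that $2^{13K}m^{-\eta/2}\le\Delta$.
\end{proof}

This proposition is all that Theorems~\ref{thm:general} and~\ref{thm:two} need
from this section.

\subsection{The structure of most rational flats}

For the rest of the section, $\F=\Q$ and $\eta=2/5$. A flat $F$ of rank $r$ is
\emph{$f$-split} if it contains a flat $G$ of rank $g\le f$ such that, modulo
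$\Span(G)$, the keys of $F\setminus G$ lie on exactly $r-g$ one-dimensional
subspaces. These subspaces span the quotient, so they are independent. They
partition $F\setminus G$ into $r-g$ \emph{classes}.

\begin{lemma}[Most flats split]\label{lem:split}
Let $d\ge2$ and $s\ge1$ be integers. The number of flats of rank $r$ that are not
$2ds$-split is at most
\[
 \frac{m^r}{r!}\left(\left(2^{7r}m^{-1/5}\right)^s+r^{7r}m^{1-(\log d)/2}\right).
\]
\end{lemma}

\begin{proof}
Let $F$ be such a flat, and start with $G=\emptyset$. As long as $\rank G\le2ds$,
the keys of $F\setminus G$ lie on more than $r-\rank G$ one-dimensional subspaces
modulo $\Span(G)$. Choose one key on each, and among these choose a minimally
dependent set modulo $\Span(G)$. It has size $b\ge3$. If $b>2d$, stop. Otherwise
adjoin $b-3$ of its keys to $G$ one at a time, taking closures, and then adjoin the
last three. The last step is a fork, and the rank has grown by less than $2d$.

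If $s$ such rounds are completed, extend the resulting sequence to a chain for $F$
by rank-one steps. Lemma~\ref{lem:chains} counts these flats and gives the first
term.

Otherwise we stopped with $b>2d$. Extend a basis of $G$, together with $b-1$ of the
chosen keys, to a basis of $F$, and add the remaining chosen key. This gives $r+1$
keys spanning $F$ whose unique relation
\[
 c_1x_1+\dots+c_{r+1}x_{r+1}=0
\]
has $c_1,\dots,c_{2d}\ne0$ after reordering. In particular $r\ge2d\ge4$. By
Cramer's rule we may take the $c_i$ to be signed $r\times r$ minors of a $0/1$
matrix, so they are integers with $|c_i|\le r^r$. The product $c_1\cdots c_{2d}$
then has at most $r^2$ prime divisors larger than $r$. Since $\pi(z)\ge z/\ln z$
for $z\ge17$, there are more than $r^2$ primes in $(r,r^4]$. One of them, say $q$,
divides none of $c_1,\dots,c_{2d}$.

There are at most $r^{4r+8}$ choices for $q$ and the residues of all the $c_i$
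modulo $q$. Fix these and the keys $x_{2d+1},\dots,x_{r+1}$. For
$\xi\in\F_q^{u+1}$, put $\widehat S(\xi):=\sum_{x\in S}e^{2\pi i\xi\cdot x/q}$. By
Fourier inversion and H\"older's inequality, the number of choices for
$x_1,\dots,x_{2d}$ satisfying the relation modulo $q$ is at most
\[
 \E_\xi\prod_{i=1}^{2d}|\widehat S(c_i\xi)|\le\E_\xi|\widehat S(\xi)|^{2d}.
\]
The right side counts solutions of $x_1+\dots+x_d\equiv y_1+\dots+y_d\pmod q$.
Since $q>d$, these are solutions over the integers, and Lemma~\ref{lem:energy}(a)
bounds their number by $m^{2d-(\log d)/2}$. This case thus contributes at most
$r^{4r+8}m^{r+1-(\log d)/2}$ flats. Finally, $r!\,r^{4r+8}\le r^{7r}$ for $r\ge4$.
\end{proof}

\subsection{The sharp count}

We now show that every doubling of the ratio of size to rank costs a full factor
$m$. For $0<\sigma<1$, call $v\in\Q^{u+1}$ \emph{$\sigma$-popular} if, for some
$c\ne0$, the equation $y-cx=v$ has at least $m^{1-\sigma}$ solutions in $S^2$.

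\begin{lemma}[Few popular vectors]\label{lem:popular}
For every $0<\varepsilon<1$ there is $\sigma\in(0,1)$ such that, for all large $m$,
at most $m^\varepsilon$ vectors are $\sigma$-popular.
\end{lemma}

\begin{proof}
Two distinct solutions give $y-y'=c(x-x')$ with $x\ne x'$. Both differences have
entries in $\{0,\pm1\}$, so $c=\pm1$. Discard coordinate $0$, and put
$A:=S\cup(\mathbf1-S)\subseteq\{0,1\}^u$. According to the sign of $c$, either $v$
or $v-\mathbf1$ has at least $m^{1-\sigma}$ representations as a difference of two
elements of $A$. By Lemma~\ref{lem:energy}(b), the number of popular vectors is at
most
\[
 2(2m)^{\log(2^d+2)}m^{-d(1-\sigma)}
\]
for each $d\ge2$. Choose $d$ with $\log(2^d+2)-d\le\varepsilon/3$, and set
$\sigma=\varepsilon/(3d)$.
\end{proof}

\begin{proposition}[Sharp count]\label{prop:sharp}
Fix $A\ge1$, $0<\varepsilon<1$ and an integer $j\ge0$. There is a constant $C$ such
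that, for all large $m$ and all $1\le r\le A\log m/\log\log m$, the number of
independent $r$-sets $I\subseteq S$ with $|\cl(I)|>2^jr+C$ is at most
\[
 \frac{m^r}{r!}\,m^{-(j+1)+\varepsilon}.
\]
\end{proposition}

\begin{proof}
We express all counts in units of $m^r/r!$. In the given range,
$2^{O(r)}=m^{o(1)}$ and $r^r\le m^A$.

By Proposition~\ref{prop:rich}, there is a constant $s_0$ such that the sets with
$s(\cl(I))>s_0$ contribute at most $m^{-j-2}$. By \eqref{eq:size}, a flat with
$s(F)\le s_0$ has $m^{o(1)}$ bases. So it suffices to show that the \emph{flats} of
rank $r$ with more than $2^jr+C$ keys contribute at most
$m^{-(j+1)+\varepsilon/2+o(1)}$.

Apply Lemma~\ref{lem:split} with large constants $d$ and $s$. For the constant
$f=2ds$, the flats that are not $f$-split contribute at most $m^{-j-2}$.

Choose $\sigma$ so that at most $m^{\varepsilon/(2j+2)}$ vectors are
$\sigma$-popular. If $\Span(F)$ contains $j+1$ independent popular vectors, then
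$F$ is determined by these and a set of $r-j-1$ keys. Such flats contribute at most
$r^{j+1}m^{-(j+1)+\varepsilon/2}$.

Let $F$ be one of the remaining flats, split by a flat $G$ of rank $g\le f$. The
popular vectors in $\Span(F)$ span a space $W$ of dimension at most $j$. The flat
$G$ and each class have at most $2^f$ keys. Two keys $x,y$ in the same class
satisfy a unique relation $y-cx=v$ with $c\ne0$ and $v\in\Span(G)$. Call the class
\emph{irregular} if $v$ is not popular for some pair of distinct keys in it. Any
other class is contained in $\Span(x)+W$ for each of its keys $x$, and so has at
most $2^j$ keys.

Put $b:=\lceil(j+2)/\sigma\rceil$ and $C:=b2^f$. If $|F|>2^jr+C$, there must be at
least $b$ irregular classes. Then $F$ is determined by a basis of $G$, one
witnessing pair from each of $b$ irregular classes, and a set of $r-g-b$ further
keys. Given $G$, Lemma~\ref{lem:equations} leaves at most $2^{3f+2}$ equations for
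a pair. Each equation with unpopular $v$ has fewer than $m^{1-\sigma}$ solutions.
These flats therefore contribute at most
\[
 (f+1)\,r^{f+b}\left(2^{3f+2}m^{-\sigma}\right)^b\le m^{-j-2+o(1)}.
\]
Adding the contributions proves the proposition.
\end{proof}

\section{Fixed-bucket tail bounds}\label{sec:bucket}

We now bound the probability that one prescribed bucket is large. The only
probabilistic input is that linearly independent keys are hashed independently.
For subset-sum hashing, this becomes exact after passing to real coefficients.

\subsection{Passing to the circle}

Let $\alpha_0,\dots,\alpha_u$ be independent and uniform in
$\T=\mathbb R/\mathbb Z$, represented in $[0,1)$. Put
\[
 a_i:=\lfloor2^w\alpha_i\rfloor,\qquad
 \theta(x):=\alpha_0+\alpha_1x_1+\dots+\alpha_ux_u\in\T.
\]
The $a_i$ have the distribution required in \eqref{eq:def}. Replacing each
$\alpha_i$ by $2^{-w}a_i$ lowers the sum by less than $(u+1)2^{-w}\le n^{-2}$.
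Define the \emph{inner} and \emph{outer arcs}
\[
 A_y^-:=\left[\frac yn+\frac1{n^2},\frac{y+1}n\right),\qquad
 A_y^+:=\left[\frac yn,\frac{y+1}n+\frac1{n^2}\right).
\]
Their lengths are $(1\mp1/n)/n$, and for every key
\begin{equation}\label{eq:arcs}
 \theta(x)\in A_y^-\ \Longrightarrow\ h(x)=y\ \Longrightarrow\ \theta(x)\in A_y^+.
\end{equation}

\begin{lemma}[Independence]\label{lem:indep}
If a key $x$ is outside the rational span of a set $I$ of keys, then $\theta(x)$ is
uniform and independent of $(\theta(z))_{z\in I}$.
\end{lemma}

\begin{proof}
Choose an integer vector $v$ orthogonal to $I$ but not to $x$. Add $\tau v$ to
$\alpha$, where $\tau$ is independent and uniform in $\T$. This preserves the law
of $\alpha$, fixes $\theta$ on $I$, and shifts $\theta(x)$ by an independent uniform
amount.
\end{proof}

Call a random set $B\subseteq S$ a \emph{$p$-bucket over $\F$} if
$\Pr[I\subseteq B]\le p^{|I|}$ for every set $I\subseteq S$ that is independent
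over $\F$. By Lemma~\ref{lem:indep}, the keys that $\theta$ sends into an arc of
length $p$ form a $p$-bucket over $\Q$. Each bucket of a uniformly random affine
map $\F_q^u\to\F_q^\ell$ is a $q^{-\ell}$-bucket over $\F_q$.

\subsection{Moments of logarithmic order}

\begin{theorem}[Fixed-bucket moments]\label{thm:moments}
Assume \eqref{eq:hyp} over $\F$, let $B$ be a $p$-bucket over $\F$, and put
$\mu:=mp$. For $k=1$ and for every integer $1\le k\le K$,
\[
 \E\bigl[|B|^k\bigr]\le(C_0T)^k,\qquad T:=\mu+\frac k{\ln(2+k/\mu)},
\]
where $C_0$ is an absolute constant.
\end{theorem}

\begin{proof}
For $k=1$ we have $\E[|B|]\le\mu$. Suppose that $k\le K$. Each $k$-tuple from $B$
lies in the closure of an independent subset of $B$ of size at most $k$. By
\eqref{eq:size} and Proposition~\ref{prop:rich},
\[
 \E\bigl[|B|^k\bigr]
 \le\sum_{r=1}^k\sum_{s\ge0}N(r,s)\,p^r(4^sr)^k
 \le2\sum_{r=1}^k\frac{\mu^rr^k}{r!}
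 \le2e^k\sum_{r=1}^k\mu^rr^{k-r}.
\]
If $r\le T$, then $\mu^rr^{k-r}\le T^k$. If $r>T$, then $z:=k/\mu>1$. For an
absolute constant $c>0$ we then have
\[
 \ln\frac r\mu\ge\ln\left(1+\frac z{\ln(2+z)}\right)\ge c\ln(2+z)\ge\frac{ck}T.
\]
Hence $\mu^rr^{k-r}\le(re^{-cr/T})^k\le(T/c)^k$. Sum over $r$.
\end{proof}

\subsection{The sharp tail for a prescribed bucket}

\begin{theorem}[Fixed-bucket tail]\label{thm:bucket}
Let $|S|=n$, and let $B$ be a $p$-bucket over $\Q$ with $p=(1+1/n)/n$.
\begin{enumerate}[label=(\alph*)]
\item For fixed $R\ge1$, $\ \Pr[|B|\ge RL]\le n^{-1-\psi(R)+o(1)}$.
\item For fixed $\varepsilon>0$, uniformly over integers
$1\le t\le(2-\varepsilon)L$, $\ \Pr[|B|\ge t]\le(1+o(1))/t!$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\mu=1+1/n$. Uniformly for $r=O(L)$, Stirling's formula gives
\[
 \frac{\mu^r}{r!}=\frac{1+o(1)}{r!}=n^{-r/L+o(1)}.
\]
Let $t=O(L)$ be a positive integer. The probability that $\rank B\ge t$ is at most
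$\mu^t/t!$. If instead $|B|\ge t$ and $\rank B=r<t$, then $B$ contains an
independent $r$-set whose closure has at least $t$ keys. Let $P_r$ be the expected
number of such sets in $B$. Thus
\begin{equation}\label{eq:ranks}
 \Pr[|B|\ge t]\le\frac{\mu^t}{t!}+\sum_{r=1}^{t-1}P_r.
\end{equation}

Fix an integer $J\ge2$ and a small $\zeta>0$. Let $C$ be a constant for which
Proposition~\ref{prop:sharp} holds with error $\zeta$ for all $j<J$. For each
$r<t$, let $j$ be the least nonnegative integer with $2^jr+C\ge t$.

If $j=0$, then $r\ge t-C$. The closure has more than $r$ keys, so its number of
forks is positive by \eqref{eq:size}. Proposition~\ref{prop:rich} gives
\[
 P_r\le2\Delta\frac{\mu^r}{r!}\le\frac{n^{-2/15+o(1)}}{t!}.
\]
If $1\le j<J$, the closure has more than $2^{j-1}r+C$ keys, and $r\ge(t-C)/2^j$.
Proposition~\ref{prop:sharp} gives
\[
 P_r\le n^{-j+\zeta}\frac{\mu^r}{r!}\le n^{-j-t/(2^jL)+\zeta+o(1)}.
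\]
If $j\ge J$, the closure has more than $2^{J-1}r+C$ keys, and
$P_r\le n^{-J+\zeta+o(1)}$.

The sum in \eqref{eq:ranks} has $n^{o(1)}$ terms. For (a), take $t=\lceil RL\rceil$
and $J\ge R$. Since $1+\psi(R)=\min_j(j+R/2^j)\le R$, every term is at most
$n^{-1-\psi(R)+\zeta+o(1)}$, and $\zeta$ is arbitrary. For (b), take $J=2$ and
$\zeta=\varepsilon/4$. In the last two cases,
$t!\,P_r\le n^{-\varepsilon/4+o(1)}$. So the sum in \eqref{eq:ranks} is $o(1/t!)$.
\end{proof}

\section{The maximum-load bounds}\label{sec:max}

\subsection{The union bound}

Apply Theorem~\ref{thm:bucket} to the $n$ outer arcs. By \eqref{eq:arcs}, this proves
Theorem~\ref{thm:main}(b) and the upper bound in Theorem~\ref{thm:main}(a).

\begin{proof}[Proof of Theorem~\ref{thm:general}]
In cases (ii) and (iii), add an independent uniform vector to $h$, which only
permutes the bins. In all three cases, \eqref{eq:hyp} holds over the relevant field,
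and each bucket is contained in a $(2/n)$-bucket over that field.

If $m<\sqrt n$, replace the upper bound $m$ in \eqref{eq:hyp} by $\sqrt n$. This
changes $\Lambda$ by a bounded factor, since $1/2\le\Lambda(m,n)\le3$ for
$1\le m\le\sqrt n$. So assume $m\ge\sqrt n$.

Put $k:=\lceil(\eta/400)\log n\rceil$. Then $k\le\log n$, and either $k=1$ or
$k\le K$. The quantity $T$ in Theorem~\ref{thm:moments} is increasing in $k$, so
for $\mu=2\lambda$ it is $O(\Lambda(m,n))$. Markov's inequality and a union bound
give, for an absolute $C$ and all $R\ge C$,
\[
 \Pr[\M(S,h)\ge R\,\Lambda(m,n)]\le n(C/R)^k\le n^{1-(\eta/400)\log(R/C)}.\qedhere
\]
\end{proof}

\subsection{A matching lower bound}

The extremal set is the product of a small cube and a generic set. We use the
negative dependence of bin counts~\cite{DR98}: if balls are thrown independently
and $X_y$ is the count in bin $y$, then for any set $Y$ of bins,
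\begin{equation}\label{eq:na}
 \Pr[X_y<t\text{ for all }y\in Y]\le\prod_{y\in Y}\Pr[X_y<t].
\end{equation}

\begin{proposition}[Sharpness of the exponent]\label{prop:lower}
For fixed $R\ge1$ and $u\ge5\ell$, there is a set $S\subseteq\{0,1\}^u$ of size $n$
with $\Pr[\M(S,h)\ge RL]\ge n^{-\psi(R)-o(1)}$.
\end{proposition}

\begin{proof}
Put $j=\lfloor\log R\rfloor$, $\rho=R/2^j\in[1,2)$ and $t=\lceil\rho L\rceil$. We
take $S=\{0,1\}^j\times S'$, padded with zeros, where $S'\subseteq\{0,1\}^{4\ell}$
has size $n'=n/2^j$. Let $A_y$ be the middle third of $[y/n,(y+1)/n)$. Let $E$ be
the event that some $A_y$ contains $\theta(0,x)$ for at least $t$ keys $x\in S'$.

We first find $S'$ with $\Pr[E]\ge n^{1-\rho-o(1)}$. Let $p_y$ be the fraction of all
$x\in\{0,1\}^{4\ell}$ with $\theta(0,x)\in A_y$. These values of $\theta$ are
pairwise independent. By Chebyshev's inequality, with probability at least
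$1-12/n^2$ every $p_y$ lies in $[1/(6n),1/(2n)]$. Fix such a $\theta$, and sample
$n'$ independent uniform points $x$. Each $A_y$ receives at least $t$ of them with
probability at least
\[
 \binom{n'}tp_y^t(1-p_y)^{n'}\ge\frac{2^{-O(t)}}{t!}=n^{-\rho-o(1)}.
\]
By \eqref{eq:na}, some $A_y$ does so with probability at least $n^{1-\rho-o(1)}$.
The sample contains a repeated point with probability at most $n^{-2}$, which is
negligible in comparison. Averaging over the samples gives the required $S'$.

Independently of $E$, the coefficients $\alpha_1,\dots,\alpha_j$ all lie in
$[0,1/(3(j+1)n))$ with probability $\Omega(n^{-j})$. When both events occur, all
$2^j$ extensions of each of the $t$ keys fall in $A_y^-$. By \eqref{eq:arcs}, bin $y$
then has load at least $2^jt\ge RL$. The probability is at least
$n^{1-\rho-j-o(1)}=n^{-\psi(R)-o(1)}$.
\end{proof}

\subsection{The expectation bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
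Since $\psi(3/2)=1/2$, $\psi(8)=3$ and $\M(S,h)\le n$, part (a) gives
\[
 \sum_{t>3L/2}\Pr[\M(S,h)\ge t]\le8L\,n^{-1/2+o(1)}+n\cdot n^{-3+o(1)}=o(1).
\]
Put $x_t:=n/t!$. The values $x_t$ below $1$ have sum at most $2$, so part (b) gives
\[
 \E[\M(S,h)]\le\sum_{1\le t\le3L/2}\min\{1,x_t\}+o(1).
\]
Under fully independent hashing, a given bin has exactly $t\le3L/2$ keys with
probability $(1+o(1))/(e\,t!)\ge1/(3\,t!)$. By \eqref{eq:na},
$\Pr[M_n\ge t]\ge1-e^{-x_t/3}$. Therefore
\[
 \E[\M(S,h)]-\E[M_n]\le\sum_{1\le t\le3L/2}g(x_t)+o(1),
 \qquad g(x):=\min\{1,x\}-1+e^{-x/3}.
\]
The function $g$ is largest at $x=1$, and $g(x)\le\min\{x,3/x\}$. Let $t_0$ be the
first index with $x_{t_0}\le\sqrt\ell$, so that $t_0=(1+o(1))L$. The terms before
$t_0$ sum to $O(1/\sqrt\ell)$, and those after it sum to $O(\sqrt\ell/L)$. The
difference is thus at most $g(1)+o(1)=e^{-1/3}+o(1)$, and $e^{-1/3}<3/4$.
\end{proof}

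\section{Conclusion}

Adding the selected words, instead of taking their XOR, turns linear hashing into a
scheme whose maximum load is optimal with high probability on every key set. For
$n$ keys, the worst-case tail at a fixed multiple $R\ge1$ of $\log n/\log\log n$ is
$n^{-\psi(R)+o(1)}$.

The proof also locates the difference between the two operations.
Lemmas~\ref{lem:descent} and~\ref{lem:equations} hold over every field, and the
characteristic enters Proposition~\ref{prop:rich} only through the energy. A set of
$m$ binary keys can have $m^3$ additive quadruples over $\F_2$, but at most
$m^{\log6}$ over the integers.

We have not determined the exact exponent in fixed odd characteristic, the behavior
of two-sided balance for errors smaller than every inverse power of $\log n$, or the
constant in the two-choice bound.

\appendix

\section{Two-sided bounds for $m$ keys and $n$ bins}\label{app:dense}

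Here $\F=\Q$ and $\eta=2/5$. Lower tails require centered moments. A tuple
contributes to such a moment only if each entry is spanned by the others. Inside a
split flat, this forces the rank to be at most about half the length of the tuple.

\begin{proposition}[Centered moments]\label{prop:centered}
There is an absolute constant $C_1$ such that for every $A\ge1$ there is
$c\in(0,1)$ with the following property. Let $|S|=m$ be large in terms of $A$. Let
$X$ count the keys that $\theta$ sends into a fixed arc of length $p$, and put
$\mu=mp$. If $k$ is even, $\sqrt{\log m}\le k\le c\log m$ and
$k\le\mu\le(\log m)^A$, then
\[
 \E\bigl[(X-\mu)^k\bigr]\le(C_1k\mu)^{k/2}.
\]
\end{proposition}

\begin{proof}
Take $c\le1/250$, so that $k\le K$. Let $\xi_x$ be the indicator that $\theta(x)$
lies in the arc, minus $p$. The moment is the sum of
$\E[\xi_{x_1}\cdots\xi_{x_k}]$ over $S^k$. By Lemma~\ref{lem:indep}, a term
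vanishes if some entry is outside the span of the other entries. A term of rank $r$
has absolute value at most $(2p)^r$, as one sees by retaining the factors
$|\xi_x|$ of a basis.

Put $d=\lceil\sqrt k\rceil$, $s_1=\lceil\log k\rceil$ and $f=2ds_1$. Since
$\mu\le k^{2A}$, we have $\mu^f\le2^k$ for large $m$. We group the tuples by their
closure $F$.

Suppose that $F$ is $f$-split and has rank $r$. A tuple spanning $F$ meets every
class. If it has only one entry in some class, that entry is outside the span of the
others. Thus a nonzero term has $r\le k/2+f$. By \eqref{eq:size},
Proposition~\ref{prop:rich} and $\mu\ge k$, these terms contribute at most
\[
 2\sum_{r\le\min\{k,\,k/2+f\}}\frac{(2\mu)^rr^k}{r!}
 \le2k(2e)^k\max_{r\le k/2+f}\mu^rk^{k-r}
 \le2k(4e)^k(k\mu)^{k/2}.
\]

By the same two results, the flats with $s(F)>s_1$ contribute at most
$k(2\mu k)^k\Delta^{s_1}$. Every remaining flat is not $f$-split and has at most
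$4^{s_1}k\le4k^3$ keys. Since $2^{7k}\le m^{1/10}$, Lemma~\ref{lem:split} bounds
their contribution by
\[
 k(2\mu)^k(4k^3)^k\left(m^{-s_1/10}+k^{7k}m^{1-(\log k)/4}\right).
\]
These last two contributions total at most $k^{C_Ak}m^{1-(\log k)/10}$, where $C_A$
depends only on $A$. If $c\le1/(20C_A)$, this is at most $m^{1-(\log k)/20}$, which
is at most $1$ for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Take $c$ from Proposition~\ref{prop:centered} for the exponent $2A+2$, and put
$k=2\lfloor c\ell/2\rfloor$. Let $C\ge2$ be a large constant and let
$m_0=\lceil C\delta^{-2}n\ell\rceil$. Partition $S$ into sets $S_i$ with
$m_0\le|S_i|\le2m_0$. For large $n$, we have $\ell\le\log|S_i|\le2\ell$.

Fix an inner or outer arc. Let $X_i$ count the keys of $S_i$ sent into it, and let
$\mu_i=\E[X_i]$. Then $C\ell/(2\delta^2)\le\mu_i\le\ell^{2A+2}$, so the proposition
gives
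\[
 \|X_i-\mu_i\|_k\le\sqrt{C_1k\mu_i}\le\delta\mu_i\sqrt{2C_1/C}.
\]
Put $X=\sum_iX_i$ and $\mu=\sum_i\mu_i$. The inequalities of Minkowski and Markov
yield
\[
 \Pr[|X-\mu|>\delta\mu/4]\le(32C_1/C)^{k/2}\le n^{-\gamma-2},
\]
provided $C$ is large in terms of $c$ and $\gamma$. Take a union bound over the
$2n$ arcs. Since $\mu=(1\pm1/n)\lambda$ and $1/n=o(\delta)$, the theorem follows
from \eqref{eq:arcs}.
\end{proof}

\section{Two choices}\label{app:two}

Regard each key $x$ as an edge between the bins $h_0(x)$ and $h_1(x)$, allowing
loops and parallel edges. Reducing the two-choice bound to the size and sparsity of
components is a known method~\cite{RRW14,DKRT16}. We include the reduction, and use
Proposition~\ref{prop:rich} over $\Q$ to verify its hypotheses.

\begin{lemma}[Small sparse components]\label{lem:graph}
For every $\gamma>0$ there are positive integers $b,D$ such that the following
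holds for large $n$. If $|S|=m=2^{-b}n$, then with probability at least
$1-3n^{-\gamma-1}$ every component has at most $D\ell$ edges, and every set of $v$
bins spans at most $Dv$ edges.
\end{lemma}

\begin{proof}
Let $\theta_0,\theta_1$ be the independent circle maps underlying $h_0,h_1$. Let
$H\subseteq S$ be a connected set of edges of rank $r\le K$. Order $H$ so that each
edge after the first meets an earlier one, and select a basis $y_1,\dots,y_r$
greedily in this order. For each $i\ge2$ there are a key
$x_i\in\cl(\{y_1,\dots,y_{i-1}\})$ and $e_i,e_i'\in\{0,1\}$ with
$h_{e_i}(y_i)=h_{e_i'}(x_i)$. Then $\theta_{e_i}(y_i)$ is within distance $2/n$ of
$\theta_{e_i'}(x_i)$. For fixed data of this form, Lemma~\ref{lem:indep} shows that
all these conditions hold with probability at most $(4/n)^{r-1}$.

The conditions are determined by the unordered basis, its first element, and the
triple $(x_i,e_i,e_i')$ attached to each other element. Hence the probability that
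some connected $H$ has rank $r$ and $s(\cl(H))=s$ is at most
\[
 N(r,s)\,r\,(4^{s+1}r)^{r-1}(4/n)^{r-1}
 \le n\left(\frac{16em}n\right)^r\Delta^s
 \le n\,2^{(6-b)r}\Delta^s.
\]
Put $r_0=\lfloor K\rfloor$. For fixed $b$ and large $n$, we have
$\ell/300\le r_0\le\ell$. Choose $b\ge6$ so large that the sum over $s$ at $r=r_0$
is at most $n^{-\gamma-1}$. Then choose a constant $s_0$ so that the sum over
$r<r_0$ and $s>s_0$ is at most $n^{-\gamma-1}$. A connected set of rank at least
$r_0$ has a connected subset of rank exactly $r_0$. So outside these two events,
every connected $H$ satisfies
\begin{equation}\label{eq:connected}
 \rank H<\ell,\qquad|H|\le4^{s_0}\rank H.
\end{equation}

Put $d=\lceil\gamma\rceil+3$. The probability that some $v\le\ell$ bins span $dv$
linearly independent keys is at most
\[
 \sum_{v=1}^\ell n^vn^{dv}(2v/n)^{2dv}
 =\sum_{v=1}^\ell\left(n(4v^2/n)^d\right)^v\le n^{-\gamma-1}.
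\]
Outside this event as well, a connected set on $v$ bins has rank less than $dv$;
for $v>\ell$ this already follows from \eqref{eq:connected}. Take $D=4^{s_0}d$, and
apply \eqref{eq:connected} to each component of the graph induced on a given set of
bins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Cut the sequence into $2^b$ consecutive batches of equal size. For large $n$, the
conclusion of Lemma~\ref{lem:graph} holds for all batches with probability at least
$1-n^{-\gamma}$. By Hall's theorem, each batch can then be assigned with at most $D$
keys per bin. This gives an assignment of maximum load at most $2^bD$.

For the greedy rule, consider one batch and one component of its graph. Let $M$ be
the maximum load before the batch. For $i\ge0$, let $V_i$ be the set of bins of the
component with load at least $M+i$ after the batch. A key that raises a bin above
$M+i$ has both of its choices in $V_i$. Each bin of $V_{i+2D}$ receives at least
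$2D$ such keys in this batch. Hence
\[
 2D|V_{i+2D}|\le D|V_i|.
\]
The component has at most $D\ell+1$ bins, so $V_i$ is empty for some
$i=O(D\log(D\ell))$. Adding these increases over the $2^b$ batches proves the
theorem.
\end{proof}

\end{document}
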